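# EXPAND ONCE, SUM ONCE: A SHORT PROOF OF CONSTRAINED NO-REGRET FOR ONLINE DATA ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal-Dual Curvature Matching (PDCM) chooses the task mixture of each training batch by exponential weights, while dual variables protect tasks that fall behind the uniform mixture. Its main theorem bounds regret and task-wise lag by $O(\sqrt T)$ when the dual variables stay bounded. The existing proof analyzes the primal and dual updates separately and then couples the two estimates. We prove the regret bound by **one Taylor expansion of one scalar function**, and the lag bound in one further line. The key step moves the dual variable, in the analysis only, along the vector of task-wise linearized regrets, so that the multipliers cancel exactly. The proof imports no regret bound and uses no Bregman identity or Pinsker inequality. It gives the full finite-horizon theorem, drops one hypothesis, and shrinks one error term by a factor of at least the number of tasks.

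## 1 INTRODUCTION

Multi-task post-training must divide a fixed budget among tasks that improve at different speeds. Anonymous (2026) treats this as online optimization with long-term constraints and proposes PDCM. The guarantee is Theorem 1 of that paper, with a finite-horizon form in its Theorem 2. It says that PDCM competes with every fixed safe allocation while no task lags far behind the uniform one.

Guarantees of this kind are usually proved along one of two routes. The *saddle-point* route proves one inequality for the primal player and another for the dual player, then joins them through the Lagrangian (Mahdavi et al., 2012; Anonymous, 2026). The *drift-plus-penalty* route bounds the growth of a virtual queue and adds a proximal inequality or an imported regret theorem (Neely & Yu, 2017; Wei et al., 2019; Sinha & Vaze, 2024). On either route, the two updates need two different arguments.

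In this note, one argument handles both. We follow a nonnegative potential along a path representing one round. Its initial slope is exactly minus the linearized regret of that round, and its second derivative is bounded by inspection.

The note makes two contributions:

- We give a **short, self-contained proof** of the PDCM theorem, for all horizons, step sizes and safe comparators. Appendices A.1 and A.2 contain the whole argument.
- The same proof gives a **stronger statement**. With $K$ tasks, Jacobian bound $L$ and lag budgets at most $E$, the original regret bound contains the term $\frac12\eta_\lambda TK(2L+E)^2$. We replace it by $2\eta_\lambda TL^2$ and need no upper bound on the budgets.

## 2 BACKGROUND

We keep the setting of Anonymous (2026, Appendix E). There are $K\ge2$ tasks and $T$ rounds. Allocations lie in the probability simplex $\Delta_K$, and $u=\mathbf 1/K$. Vector inequalities, absolute values and $[x]_+=\max\{x,0\}$ are read coordinatewise.

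In round $t$, allocation $p$ yields task-wise improvements $U_t(p)\in\mathbb R^K$, with total $F_t(p)=\langle\mathbf 1,U_t(p)\rangle$. Let $G_t$ be the Jacobian of $U_t$ at the played allocation $p_t$, with one row per task. Given lag budgets $\epsilon_t\in\mathbb R_+^K$, define the excess lag and its linear certificate by

$$c_t=U_t(u)-U_t(p_t)-\epsilon_t,\qquad h_t(p)=G_t(u-p)-\epsilon_t. \tag{1}$$

PDCM starts from $p_1=u$ and $\lambda_1=0$. With step sizes $\eta_p,\eta_\lambda>0$, it computes

$$s_t=G_t^\top(\mathbf 1+\lambda_t),\qquad p_{t+1,j}=\frac{p_{t,j}e^{\eta_ps_{t,j}}}{\sum_\ell p_{t,\ell}e^{\eta_ps_{t,\ell}}},\qquad \lambda_{t+1}=[\lambda_t+\eta_\lambda h_t(p_t)]_+. \tag{2}$$

Every coordinate of every $p_t$ is therefore positive. The safe comparators, the regret and the realized dual magnitude are

$$\mathcal P_T=\{q\in\Delta_K:h_t(q)\le0\text{ for all }t\le T\},$$

$$R_T(q)=\sum_{t=1}^T\big(F_t(q)-F_t(p_t)\big),\qquad \Lambda_T=\max_{t\le T+1}\|\lambda_t\|_\infty.$$

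All our arguments are pathwise, so $U_t$ may depend on the history of the run.

## 3 SINGLE-POTENTIAL ANALYSIS

We use two of the original hypotheses.

**Assumption 1 (Concavity).** *Each coordinate $U_{t,k}$ is concave and differentiable on $\Delta_K$.*

**Assumption 2 (Bounded Jacobian).** *Each column of each $G_t$ has $\ell_1$ norm at most $L$.*

### 3.1 The Regret Direction

Fix $q\in\mathcal P_T$ and let

$$r_t=G_t(q-p_t) \tag{3}$$

be the vector of task-wise linearized regrets. This one vector controls the regret, the dual update and the primal update:

$$F_t(q)-F_t(p_t)\le\langle\mathbf 1,r_t\rangle,\qquad h_t(p_t)\le r_t,\qquad \langle s_t,q-p_t\rangle=\langle\mathbf 1+\lambda_t,r_t\rangle.$$

By the middle relation, the unprojected step $\lambda_t+\eta_\lambda r_t$ has norm at least that of $\lambda_{t+1}$. We may therefore analyze this step in place of the true one, which removes the projection, the budgets and the reference mixture together. To first order, the dual part of our potential then gains $\langle\lambda_t,r_t\rangle$ and the primal part loses $\langle\mathbf 1+\lambda_t,r_t\rangle$. The net loss $\langle\mathbf 1,r_t\rangle$ pays for the regret.

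### 3.2 The Guarantee

**Theorem 1 (Constrained no-regret; Anonymous, 2026).** *Let Assumptions 1 and 2 hold, and let $\epsilon_{t,k}=\epsilon/T$ with $\epsilon\ge0$. Suppose that $\Lambda_T$ is bounded uniformly in $T$ and that $\eta_p,\eta_\lambda=\Theta(T^{-1/2})$. If $p_T^\star$ maximizes $\sum_{t\le T}F_t$ over $\mathcal P_T$, then*

$$R_T(p_T^\star)\le O(\sqrt T),\qquad \Big[\sum_{t=1}^T\big(U_{t,k}(u)-U_{t,k}(p_t)-\epsilon/T\big)\Big]_+\le O(\sqrt T)\quad\text{for every }k.$$

Appendix A derives this from a finite-horizon bound, Theorem 2.

**Remark.** The original statements also assume twice-differentiable utilities (main text) and $\epsilon_{t,k}\le E$ (appendix). We use neither.

## 4 COMPARISON

### 4.1 Main Results

Table 1 lists what each regret proof requires. The first row is the only earlier proof for PDCM that we know. The next three concern related algorithms, and are the closest short arguments we know that one could adapt.

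**Table 1: Ingredients of the regret proofs.**

| Analysis | Primal update | Dual update | Telescoping sums | Assumes a bound on constraint values or budgets |
|---|---|---|---|---|
| Anonymous (2026) | three-point identity, Hölder, Pinsker, completing a square | separate drift bound | 2 | yes |
| Mahdavi et al. (2012) | Jensen, Hoeffding's lemma | separate gradient-descent regret bound | 2 | yes |
| Wei et al. (2019) | Bregman "pushback" lemma, strong convexity | separate drift bound | 1 | yes |
| Sinha & Vaze (2024) | imported regret theorem | separate drift bound | 2 (one imported) | no |
| **This note** | **one Taylor expansion** | **the same expansion** | **1** | **no** |

The nearest competitor is an adaptation of Mahdavi et al. (2012). Written out in full, it would prove Hoeffding's lemma, deduce a primal regret bound, prove a dual regret bound, bound the constraint values, and couple the results. We keep the variance computation behind the first step and add one quadratic term to the function being differentiated. The inequality $h_t(p_t)\le r_t$ and a single sum then replace the other four steps.

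### 4.2 Ablation

Our potential has a primal part and a dual part, and Appendix A.3 shows why each is there. The original finite-horizon theorem contains the classical exponential-weights bound as a special case, so every full-strength proof also proves that bound. The dual part accounts for a real cost, since PDCM can suffer regret of order $\eta_\lambda T$ even when $\Lambda_T\le1$.

## 5 RELATED WORK

**Potentials for exponential weights.** Relative entropy to the comparator is a classical measure of progress (Kivinen & Warmuth, 1997; Freund & Schapire, 1999), and our cross-entropy differs from it by a constant. Bounding regret by a second-order expansion of a potential is the method of Cesa-Bianchi & Lugosi (2003). Kwon & Mertikopoulos (2017) analyze such updates by continuous-time interpolation. The variance in our second derivative is the one in the standard proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2).

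**Online learning with long-term constraints.** Mahdavi et al. (2012) combine exponential weights with a Lagrange multiplier, using a damped dual update. Adding primal and dual distances so that cross terms cancel goes back to Arrow et al. (1958). Such sums also telescope in Neely & Yu (2017) and Wei et al. (2019). Our lag bound is the usual virtual-queue argument, unchanged from Anonymous (2026). Sinha & Vaze (2024) and Yu et al. (2026) design different algorithms that need no dual-stability hypothesis.

The closest precedent for Section 3.1 is Aggarwal (2026, Lemma 2.1). That paper bounds the constraint value by its linearization toward a feasible comparator, and raises the value to a truncated one inside a monotone dual potential. It analyzes the primal update separately. We raise the value all the way to $r_t$ inside a joint potential, which makes the coupling an identity and lets one expansion cover both updates. Our contribution is this arrangement of known tools and the sharper bound it gives.

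## 6 CONCLUSION

The PDCM regret bound follows from differentiating one scalar function twice and summing once. The resulting dual error term is independent of the number of tasks and of the lag budgets. As in the original theorem, the Jacobians are exact and the $O(\sqrt T)$ rates assume bounded dual variables. We make no claim about the dithered implementation with estimated Jacobians.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A THEORY

### A.1 Consequences of the assumptions

**Lemma 1 (Elementary bounds).** *Under Assumptions 1 and 2, for $t\le T$, $q\in\Delta_K$ and $r_t=G_t(q-p_t)$,*

$$U_t(q)-U_t(p_t)\le r_t,\qquad \|r_t\|_2\le2L,\qquad \|s_t\|_\infty\le L(1+\Lambda_T).$$

*Proof.* By concavity, $\big(U_t(p_t+\alpha(q-p_t))-U_t(p_t)\big)/\alpha$ is coordinatewise nonincreasing in $\alpha\in(0,1]$. Comparing $\alpha=1$ with $\alpha\downarrow0$ gives the first bound. Next, $\|r_t\|_2\le\|r_t\|_1\le L\|q-p_t\|_1\le2L$. Finally, $s_{t,j}$ is the inner product of column $j$ of $G_t$ with $\mathbf 1+\lambda_t$. □

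### A.2 Constrained no-regret guarantee

**Theorem 2 (Finite-horizon bound).** *Under Assumptions 1 and 2, for all $T\ge1$, $\eta_p,\eta_\lambda>0$ and $q\in\mathcal P_T$, the iterates (2) satisfy*

$$R_T(q)\le\frac{\log K}{\eta_p}+\frac{\eta_pT}{2}L^2(1+\Lambda_T)^2+2\eta_\lambda TL^2, \tag{4}$$

*and, for each task $k$,*

$$\Big[\sum_{t=1}^Tc_{t,k}\Big]_+\le\Big[\sum_{t=1}^Th_{t,k}(p_t)\Big]_+\le\frac{\Lambda_T}{\eta_\lambda}. \tag{5}$$

*Proof.* Define

$$\Phi(p,\lambda)=\frac1{\eta_p}\sum_jq_j\log\frac1{p_j}+\frac{\|\lambda\|_2^2}{2\eta_\lambda},\qquad \Phi_t=\Phi(p_t,\lambda_t),$$

so that $\Phi_t\ge0$ and $\Phi_1=(\log K)/\eta_p$. Fix a round $t$, let $r_t=G_t(q-p_t)$, and put

$$\varphi(\theta)=\Phi\big(w(\theta),\,\lambda_t+\theta\eta_\lambda r_t\big),\qquad w_j(\theta)=\frac{p_{t,j}e^{\theta\eta_ps_{t,j}}}{\sum_\ell p_{t,\ell}e^{\theta\eta_ps_{t,\ell}}}.$$

Since $h_t(p_t)=h_t(q)+r_t\le r_t$, we have $0\le\lambda_{t+1}\le|\lambda_t+\eta_\lambda r_t|$. Also $w(0)=p_t$ and $w(1)=p_{t+1}$. Hence $\varphi(0)=\Phi_t$ and $\varphi(1)\ge\Phi_{t+1}$.

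Using $(\log w_j)'=\eta_p(s_{t,j}-\langle s_t,w\rangle)$ twice, we obtain

$$\varphi'(\theta)=\langle s_t,w-q\rangle+\langle\lambda_t+\theta\eta_\lambda r_t,\,r_t\rangle,$$

$$\varphi''(\theta)=\eta_p\Big(\sum_jw_js_{t,j}^2-\langle s_t,w\rangle^2\Big)+\eta_\lambda\|r_t\|_2^2.$$

The definition of $s_t$ gives $\varphi'(0)=-\langle\mathbf 1+\lambda_t,r_t\rangle+\langle\lambda_t,r_t\rangle=-\langle\mathbf 1,r_t\rangle$. Lemma 1 gives $\varphi''\le C:=\eta_pL^2(1+\Lambda_T)^2+4\eta_\lambda L^2$. So, by Lemma 1 and Taylor's formula,

$$F_t(q)-F_t(p_t)\le-\varphi'(0)\le\varphi(0)-\varphi(1)+\frac C2\le\Phi_t-\Phi_{t+1}+\frac C2.$$

Summing over $t$ proves (4).

For (5), Lemma 1 with $q=u$ and the dual update give $c_t\le h_t(p_t)\le(\lambda_{t+1}-\lambda_t)/\eta_\lambda$. Sum over $t$, use $\lambda_1=0$, and take positive parts. □

**Corollary 1 (The original statements).** *If $0\le\epsilon_{t,k}\le E$ and $H=2L+E$, then (4) holds with last term $\frac12\eta_\lambda TKH^2$, as in Anonymous (2026, Theorem 2). If $\Lambda_T=O(1)$ and $\eta_p,\eta_\lambda=\Theta(T^{-1/2})$, then the regret against every $q\in\mathcal P_T$ and the cumulative excess lag of every task are at most $O(\sqrt T)$. This covers $q=u$ and $q=p_T^\star$, and so proves Theorem 1.*

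*Proof.* The first claim follows from $2L^2\le H^2/2$. Under the stated conditions, each term on the right of (4) and (5) is $O(\sqrt T)$. Finally, $h_t(u)=-\epsilon_t\le0$, so the compact set $\mathcal P_T$ contains $u$, and the continuous function $\sum_tF_t$ has a maximizer on it. □

Dividing by $T$ gives the $O(T^{-1/2})$ bounds on average regret and average excess lag.

### A.3 The two parts of the potential

These examples support Section 4.2 and are not used in the proof.

**Example 1 (Primal part).** Given any $a_t\in[-L,L]^K$, set $U_{t,1}(p)=\langle a_t,p\rangle$, let the other utilities vanish, and take $\epsilon_{t,k}=2L$. Then $h_t\le0$ on $\Delta_K$, so $\mathcal P_T=\Delta_K$, $\lambda_t=0$ and $s_t=a_t$ for every $\eta_\lambda$. Letting $\eta_\lambda\downarrow0$ in either (4) or the original bound gives

$$\sum_{t=1}^T\langle a_t,q-p_t\rangle\le\frac{\log K}{\eta_p}+\frac{\eta_pTL^2}{2}\qquad\text{for all }q\in\Delta_K.$$

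Up to rescaling, this is the classical exponential-weights bound with its usual constants (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

**Example 2 (Dual part).** Let $K=2$, $\eta_p=T^{-1/2}$ and $0<\eta_\lambda\le1$. Take $U_t(p)=(p_1-p_2)\,b_t$, where $p_1,p_2$ here denote the coordinates of $p$ and $b_t\in\mathbb R^2$. With $d_t=p_{t,2}-p_{t,1}$,

$$s_t=\langle b_t,\mathbf 1+\lambda_t\rangle\,(1,-1),\qquad h_t(p_t)=d_tb_t-\epsilon_t,\qquad F_t(u)-F_t(p_t)=d_t\langle\mathbf 1,b_t\rangle.$$

For the first $n=\lceil\sqrt T\rceil$ rounds, use $b_t=(-1,0)$ and $\epsilon_t=0$. The dual variable stays at zero, the regret is at least $-n$, and $d:=d_{n+1}=\tanh(n\eta_p)$ satisfies $\frac12<d^2<1$. Afterwards, alternate two rounds:

1. Use $b_t=(1,-1)$ and $\epsilon_t=0$. The regret is $0$ and the dual variable moves to $(\eta_\lambda d,0)$.
2. Use $b_t=(-1,\,1+\eta_\lambda d)$ and $\epsilon_t=(0,2)$. The regret is $\eta_\lambda d^2$ and the dual variable returns to $0$.

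In both rounds $s_t=0$, so the allocation does not move. Thus Assumption 2 holds with $L=3$, we have $\Lambda_T\le1$, and

$$R_T(u)\ge\frac{\eta_\lambda}{2}\Big\lfloor\frac{T-n}{2}\Big\rfloor-n=\frac{\eta_\lambda T}{4}-O(\sqrt T).$$

The first two terms of (4) are $O(\sqrt T)$ here, so the third cannot be omitted.
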